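# On the Learnability of Multilabel Ranking One Label at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to rank labels is to train one scorer per label, using only that label's relevance, and then sort the scores. We determine what this restriction costs. For every hypothesis class closed under renaming the labels, we characterize the optimal realizable and agnostic rates, up to a factor $n^{o(1)}$, by the crossing number of the class. If the class has dual VC density $s\ge1$, the optimal exponents are $1/s$ and $1/(s+1)$. For linear rankers in $\mathbb R^d$ the rates are $\tilde\Theta(n^{-1/(d-1)})$ and $\tilde\Theta(n^{-1/d})$, although unrestricted learners attain parametric rates. With three or more labels, the lower bounds hold for every learner satisfying independence of irrelevant alternatives.

## 1 Introduction

In *multilabel ranking*, a learner sees instances annotated with the relevance of $K$ labels and must order the labels of a new instance. A *pointwise* learner, also called a binary relevance or one-versus-rest learner, trains a separate scorer for each label and sorts the results. Such learners are popular because labels can be trained in parallel, and one label can be added or corrected without retraining the others (see, e.g., Babbar and Schölkopf, 2018).

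Raman, Subedi and Tewari (2023) showed that a ranking class $\mathcal H$ is learnable exactly when certain binary classes $\mathcal H_i^j$ are, where $\mathcal H_i^j$ records whether label $i$ is in the top $j$. Their condition can be checked one label at a time, but their algorithms use the feedback of all labels jointly. This suggests a question: *how fast can a given ranking class be learned one label at a time?*

Earlier work on pointwise methods analyzes particular scorers. Sorting estimates of expected relevance is Bayes consistent for several ranking losses (Cossock and Zhang, 2008; Dembczyński et al., 2012; Menon et al., 2019). These guarantees require estimating each label's relevance function, which can be arbitrarily complex even when a linear ranker has zero loss. For multiclass problems, one-versus-rest with a fixed base class or surrogate can fail to compete with linear predictors (Daniely et al., 2012; Long and Servedio, 2013; Zhang and Agarwal, 2020). Ladhania et al. (2023) show that separate regressions are suboptimal for choosing among many treatments. These results leave open whether better scorers would remove the gap. We allow arbitrary scorers and make the following contributions.

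- We show that the optimal realizable rate is $\kappa(n)/n$, up to $n^{o(1)}$. Here $\kappa$ is the *crossing number* of the class, a parameter from geometric range searching. This holds for every label-symmetric class and every loss in the two families of Raman et al.
- For the sum and precision losses, we show that the optimal agnostic rate is $\min_M\{\kappa(M)/M+M/n\}$, again up to $n^{o(1)}$.
- We deduce that pointwise learning of linear rankers suffers a curse of dimensionality, even with two labels and a zero-loss ranker.
- For $K\ge3$, we prove the same lower bounds for every learner whose ordering of two labels ignores the feedback on the remaining labels.

Both lower bounds come from transitivity. We build a cycle of relevance functions in which an accurate learner must prefer each function to the one before it. Both upper bounds arrange the instances along a path that every hypothesis crosses rarely.

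## 2 Preliminaries and Notation

Let $\mathcal X$ be the instance space, $K\ge2$, and $\mathcal Y=\{0,\dots,B\}^K$ with $B\ge1$. For a permutation $\pi\in\mathcal S_K$ and $y\in\mathcal Y$, label $i$ has rank $\pi_i$ and relevance $y^i$. Let $\mathrm{BinRel}(\pi,j)$ be the indicator vector of the top $j$ labels of $\pi$.

**Ranking Losses.** Define
$$\mathrm{gain}_j(\pi,y)=\sum_{i:\pi_i\le j}y^i,\qquad \ell^{@j}_{\rm prec}(\pi,y)=\max_{\pi'}\mathrm{gain}_j(\pi',y)-\mathrm{gain}_j(\pi,y),\qquad \ell_J=\sum_{j\in J}\ell^{@j}_{\rm prec}.$$
Fix $p\in[K-1]$, and let $J$ be $\{p\}$ or $[p]$. The first choice gives the precision loss $\ell^{@p}_{\rm prec}$. The second gives the sum loss $\ell^{@p}_{\rm sum}$ of Raman et al., because $\min(\pi_i,p+1)=p+1-\sum_{j\le p}\mathbf 1\{\pi_i\le j\}$. The sum loss at $K$ equals the sum loss at $K-1$.

Every loss in their family $\mathcal L(\ell_J)$ is nonnegative and vanishes exactly where $\ell_J$ does. Our bounds use no other property of the family.

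**Ranking Hypotheses.** Let $\mathcal H\subset\mathcal S_K^{\mathcal X}$ be nonempty. Put $h_i^j(x)=\mathbf 1\{h_i(x)\le j\}$ and $\mathcal H_i^j=\{h_i^j:h\in\mathcal H\}$. The *pattern* of $h$ at $x$ is $\bar h(x)=(h_i^j(x))_{i\in[K],j\in J}$. A *level set* is a nonempty set of the form $\{x:\bar h(x)=u\}$ with $h\in\mathcal H$.

The class is *symmetric* if it is closed under permuting the labels. For example, a class that sorts $K$ scores chosen freely from one function class is symmetric, once each hypothesis is allowed its own tie-breaking order.

**Risk.** A learner receives $n$ i.i.d. examples from $\mathcal D$, a test instance and a random seed. Its *excess risk* is its expected test loss minus $\inf_{h\in\mathcal H}\mathbb E_{\mathcal D}\,\ell(h(x),y)$. The distribution is *realizable* if this infimum is zero.

Throughout, $n\ge4$, and $c,C$ are positive constants depending only on $K$, $B$ and the loss. We write $\Delta_n$ for a factor of the form $C\exp(C\sqrt{\log n\log\log n})=n^{o(1)}$. Constants may change between occurrences. We make the usual measurability assumptions.

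## 3 Pointwise Learners and Crossing Numbers

The *column* of label $i$ is its training feedback $Y^i=(y_1^i,\dots,y_n^i)$.

**Definition 1 (Pointwise Learner).** A learner is *pointwise* if it sorts real scores $A_i(x_{1:n},Y^i,x,\omega)$ in decreasing order, breaking ties in favor of the smaller label. Here $x$ is the test instance and $\omega$ is the seed.

The scorers may know $\mathcal H$, and they share all instances and all randomness. Let $\mathfrak R^{\rm re}_n$ and $\mathfrak R^{\rm ag}_n$ be the minimax excess risks of pointwise learners over realizable distributions and over all distributions, respectively.

**Definition 2 (Independent Learner).** A learner is *independent* if the relative order of any two labels $a,b$ is a function of $(x_{1:n},Y^a,Y^b,x,\omega)$.

This is Arrow's (1951) independence of irrelevant alternatives, in the form used for graded utilities (Sen, 1970), with the training examples as voters. Every pointwise learner is independent.

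**Definition 3 (Crossing Number).** A *run* of a sequence is a maximal block of consecutive equal terms. The crossing number $\kappa(n)$ is the least $R$ with the following property: any $n$ instances can be ordered so that, for every $h\in\mathcal H$, their patterns form at most $R$ runs.

We call such an order a *low-crossing order*. Note that $1\le\kappa(n)\le n$ and $\kappa(n+1)\le\kappa(n)+1$.

A family of hypotheses *separates* a set if any two points of the set have different patterns under some member of the family. Let $\Pi^*(r)$ be the largest size of a set separated by $r$ hypotheses. Define
$$\lambda(M)=\max_{r\ge1}\frac{\min\{\Pi^*(r),M\}}r\ge1,\qquad s=\limsup_{r\to\infty}\frac{\log\Pi^*(r)}{\log r}.$$
The number $s$ is the *dual VC density*. It is finite whenever the classes $\mathcal H_i^j$, $j\in J$, have finite VC dimension (Assouad, 1983). The next lemma is a form of the spanning path theorem of Welzl (1988) and Chazelle and Welzl (1989). Appendix B gives its proof for completeness.

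**Lemma 3.1.** *For $M\le n$, we have $\kappa(M)\le C\lambda(M)\log^2n$.*

## 4 Realizable Multilabel Ranking

**Theorem 4.1.** *Let $\mathcal H$ be symmetric and $\ell\in\mathcal L(\ell_J)$. Then*
$$\frac1{\Delta_n}\cdot\frac{\kappa(n)}n\le\mathfrak R_n^{\rm re}\le C\,\frac{\kappa(n)}n .$$
*The upper bound does not require symmetry. If $K\ge3$, the lower bound holds for all independent learners.*

The proof has three steps. We first give the learner. We then prove a lower bound from a tree of level sets. Finally, we show that a large crossing number forces such a tree to exist.

The learner is a serial dictatorship (Gevers, 1979) along a low-crossing order. Predicting along a path is a device from graph labeling (Herbster et al., 2008), and the leave-one-out analysis follows Haussler et al. (1994).

**Lemma 4.2.** $\mathfrak R^{\rm re}_n\le(\max\ell)\,(K-1)\,\kappa(n+1)/(n+1)$.

*Proof.* Shuffle the training and test instances together, then put them in a low-crossing order. If the test instance lands in position $t$, give label $i$ the score $\sum_{u<t}(B+1)^uy_u^i$. Thus two labels are ordered by the last earlier example on which their relevance differs.

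Given the ordered labeled sequence, the test position is uniform. By realizability, almost surely some $h\in\mathcal H$ has zero loss on the whole sequence. It suffices to show that each run of $\bar h$ contains at most $K-1$ positions at which the learner would suffer a loss.

Suppose it suffers a loss at position $t$. Then for some $j\in J$, its top-$j$ set $T$ has smaller gain than the top-$j$ set $T^\star$ of $h$. So $y_t^a>y_t^b$ for some $a\in T^\star\setminus T$ and $b\in T\setminus T^\star$. Throughout the run we have $y_u^a\ge y_u^b$, since $h$ has zero loss. If this inequality were strict at an earlier position of the run, $a$ would outscore $b$.

Hence $a$ and $b$ agree at all earlier positions of the run and differ at $t$. The partition of the labels by their history within the run is therefore strictly refined at $t$. This can happen at most $K-1$ times. ∎

**Definition 4 (Cell Tree).** Let $Z$ be a nonempty finite subset of a level set. A *cell tree* on $Z$ of depth $k\ge1$ and width $r$ is a sequence of nested partitions $\mathcal Q_0=\{Z\},\mathcal Q_1,\dots,\mathcal Q_k$ ending in singletons. For each $t\ge1$ there must be a family of at most $r$ level sets such that every cell of $\mathcal Q_t$ is the intersection of its parent with a member of that family.

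We write $Q_t(z)=Q_{t-1}(z)\cap H_t(z)$ for the cell of $\mathcal Q_t$ containing $z$, where $H_t(z)$ is the level set used.

**Lemma 4.3.** *Suppose $\mathcal H$ is symmetric and has a cell tree of depth $k$ and width $r$ on $Z$, with $|Z|\le n$. Then every pointwise learner, and for $K\ge3$ every independent learner, has worst-case realizable risk at least $c|Z|/(k^{5/2}rn)$.*

*Proof.* Let $\epsilon$ be the learner's worst-case realizable risk, and let $\alpha\in(0,1]$. Each training instance is, with probability $\alpha$, uniform on $Z$. Otherwise it is *blank*: a fixed instance whose relevance vector will be zero. Independently draw the seed, a test point $z$ uniform on $Z$, and $U_1,\dots,U_n$ uniform on $[0,1)$.

For $f:Z\to\mathbb R$, let $Y(f)$ be the column with entries $\mathbf 1\{U_u<f(x_u)\}$ at non-blank instances and $0$ at blank ones. Clipping $f$ to $[0,1]$ does not change $Y(f)$.

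**An acyclic relation.** For columns $Y,Y'$, write $Y\to Y'$ if the following holds for all distinct labels $a,b$: when $a$ has column $Y$ and $b$ has column $Y'$, the learner ranks $b$ ahead of $a$ at $z$.

This relation has no cycles. For a pointwise learner, traverse a supposed cycle twice, giving its columns alternately to labels $1$ and $2$. The scores never decrease, increase at least once, and return to their starting value, which is impossible.

For an independent learner with $K\ge3$, the relation is irreflexive, and we check that it is transitive. Suppose $Y\to Y'\to Y''$, and give $Y$ and $Y''$ to any two labels. Give $Y'$ to a third label. The third label is ranked between the first two, which forces the required order.

Write $f\Rightarrow g$ if there is a nonempty directed path from $Y(f)$ to $Y(g)$.

**One move.** Fix $h\in\mathcal H$ and labels $i\ne i'$. Let
$$G=\{x:h_i(x)<h_{i'}(x)\},\qquad G^\circ=\{x:h_i(x)\le j<h_{i'}(x)\text{ for some }j\in J\}.$$
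Suppose $f,g:Z\to[0,1]$ satisfy $g\ge f$ on $G$ and $g\le f$ off $G$. We claim that for $\eta>0$,
$$\mathbb P\big[z\in G^\circ,\ g(z)\ge f(z)+\eta,\ Y(f)\not\to Y(g)\big]\le\frac{C\epsilon}{\alpha\eta}.\tag{1}$$

Fix distinct labels $a,b$. By symmetry we may assume $(i,i')=(b,a)$. At a non-blank instance $x$, draw $U$ uniformly and put $y^a=\mathbf 1\{U<f(x)\}$ and $y^b=\mathbf 1\{U<g(x)\}$. If these agree, give every label their common value. Otherwise $h$ ranks the relevant one of $a,b$ ahead of the other. In that case put $y=\mathrm{BinRel}(h(x),j)$ for a cutoff $j$ separating the two labels, taking $j\in J$ if possible. The hypothesis $h$ has zero loss on this distribution.

A test example is non-blank with probability $\alpha$. If $g(z)\ge f(z)+\eta$, it then has $(y^a,y^b)=(0,1)$ with probability at least $\eta$. If also $z\in G^\circ$, ranking $a$ ahead of $b$ costs at least the smallest positive value of $\ell$. A union bound over $(a,b)$ proves (1).

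**Erasing outside a level set.** For fixed $f:Z\to\mathbb R$, a level set $H$ and $0<\eta\le1/8$, let $F(f,H)$ be the event that $z\in H$, that $f(z)\in[1/4,3/4]$, and that the chain
$$f\ \Rightarrow\ (f+\eta)\mathbf 1_H\ \Rightarrow\ f+2\eta$$
fails. We claim that
$$\mathbb P[F(f,H)]\le C\epsilon/(\alpha\eta).\tag{2}$$

A top-$j$ set is specified by requiring each of its labels to precede each label outside it. So $H=G_1\cap\dots\cap G_q$ for some $q\le K^2$ sets of the form above, with $H\subset G_v^\circ$ for every $v$. Put $f_0=f$ and $f_v=(f+v\eta/q)\mathbf 1_{G_1\cap\dots\cap G_v}$. After clipping, $f_v\ge f_{v-1}$ on $G_v$ and $f_v=0$ off $G_v$. Thus (1) applies to each of these $q$ moves with margin $\eta/q$.

The last move raises the clipped function everywhere. Since $Z$ lies in a level set, some set $G^\circ$ contains $Z$, so (1) applies again. This proves (2).

**Hiding the test point.** We now shrink a bump from $Z$ down to $\{z\}$. Inequality (2) requires a function chosen independently of $z$, so we conceal the bump in a random background.

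Let $0<\delta\le\delta_0:=1/(30\sqrt{k+1})$. Draw independent mean-one exponential variables $\xi_{t,Q}$ for $0\le t\le k$ and $Q\in\mathcal Q_t$. Set
$$f_\xi(x)=\frac12+\delta\sum_{t=0}^k\big(\xi_{t,Q_t(x)}-1\big).$$
By Chebyshev's inequality, the event $\mathcal T=\{|f_\xi(z)-1/2|\le1/8\}$ has probability at least $0.9$. For $\theta\in\{\delta/2,\delta\}$, put $\eta=\theta/(2k)$ and
$$g_t=f_\xi+2t\eta+\delta\,\mathbf 1_{Q_t(z)},\qquad 0\le t\le k.$$

The functions $g_{t-1}$ and $g_t-2\eta$ agree on $H=H_t(z)$. On $\mathcal T$, their common value at $z$ lies in $[1/4,3/4]$. Hence on $\mathcal T$, unless $F(g_{t-1},H)$ or $F(g_t-2\eta,H)$ occurs, we have
$$g_{t-1}\ \Rightarrow\ (g_{t-1}+\eta)\mathbf 1_H\ \Rightarrow\ g_t .$$

Each of $g_{t-1}$ and $g_t-2\eta$ is obtained from $f_\xi+2(t-1)\eta$ by adding $1$ to one coordinate of $\xi$. Conditionally on everything except $\xi$, this shift increases the probability of any event by a factor of at most $e$. So each of the two bad events has probability at most
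$$e\,\mathbb P\big[F(f_\xi+2(t-1)\eta,\,H_t(z))\big]\le Cr\epsilon/(\alpha\eta).$$
The last step is a union bound over the $r$ possible sets $H_t(z)$, followed by (2) for fixed $\xi$. Summing over $t$ gives
$$\mathbb P[\mathcal T\text{ and }g_0\Rightarrow g_k]\ge0.9-\frac{C\epsilon rk^2}{\alpha\delta}.\tag{3}$$

**Closing the cycle.** Take $\theta=\delta=\delta_0$ and $\alpha=|Z|/(2n)$. Then $g_0=f_\xi+\delta$ and $g_k=g_0+\delta\mathbf 1_{\{z\}}$. With probability at least $1/2$, no non-blank training instance equals $z$. In that case $Y(g_0)=Y(g_k)$, so $g_0\Rightarrow g_k$ would be a cycle. The right side of (3) is therefore at most $1/2$, which proves the lemma. ∎

The third step is combinatorial, and its proof is in Appendix B.

**Lemma 4.4.** *Let $S$ be a nonempty set of at most $n$ instances separated by $r_0$ hypotheses, where $1\le r_0\le n$. Then some $Z\subset S$ with $|Z|\ge|S|/\Delta_n$ has a cell tree of depth at most $\Delta_n$ and width at most $Cr_0$.*

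*Proof (of Theorem 4.1).* The upper bound is Lemma 4.2. For the lower bound, choose $S$ and $r_0$ with $|S|\le n$ and $|S|/r_0=\lambda(n)$. Lemmas 4.3 and 4.4 give
$$\mathfrak R_n^{\rm re}\ge\frac{\lambda(n)}{\Delta_n\,n},\tag{4}$$
and likewise for independent learners when $K\ge3$. Now apply Lemma 3.1. ∎

## 5 Agnostic Multilabel Ranking

The crossing number also determines the agnostic rate. Define
$$\mu(n)=\min_{1\le M\le n}\Big\{\frac{\kappa(M)}M+\frac Mn\Big\}.$$

**Theorem 5.1.** *Let $\mathcal H$ be symmetric and $\ell=\ell_J$. Then*
$$\mu(n)/\Delta_n\le\mathfrak R^{\rm ag}_n\le C\mu(n)\log n.$$
*The upper bound does not require symmetry. If $K\ge3$, the lower bound holds for all independent learners.*

Averaging relevance over $M$ clusters would give an estimation term $\sqrt{M/n}$. To obtain $M/n$, we round the averages over short intervals coarsely and let longer intervals break the ties. Rounding to a randomly shifted grid is a standard way to stabilize an average (see Impagliazzo et al., 2022).

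**Lemma 5.2.** *Let $1\le R\le N$ and $N\ge2$. There is a randomized rule that, at each position $t\in[N]$, scores label $i$ using only $(y_u^i)_{u\ne t}$ and has the following guarantee. For all $y_1,\dots,y_N\in\mathcal Y$, and all rankings $\sigma_1,\dots,\sigma_N$ whose patterns form at most $R$ runs, the resulting rankings $\hat\pi_t$ satisfy*
$$\mathbb E\sum_{t=1}^N\big(\ell_J(\hat\pi_t,y_t)-\ell_J(\sigma_t,y_t)\big)\le C\sqrt{RN}\log N.$$

*Proof.* Let $\Lambda=\lfloor\log_2\sqrt{RN}\rfloor$. Repeatedly halve $[N]$, so that level $l\in\{0,\dots,\Lambda\}$ has $2^l$ nonempty intervals, each of length at most $2N/2^l$. Draw $V$ uniformly from $[0,1)$. For an interval $P$ at level $l$, define
$$\bar y_P=\frac1{|P|}\sum_{u\in P}y_u,\qquad w_l=2^{l-\Lambda},\qquad D^i_P=\lfloor\bar y^i_P/w_l+V\rfloor .$$
Let $\pi_P$ sort the labels by decreasing $D_P^i$. Ties are broken by the ranking of the parent interval, or by label index at the root.

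Let $\pi^{(t)}=\pi_P$ for the level-$\Lambda$ interval $P$ containing $t$. This ranking sorts the labels lexicographically by their strings of digits, and such strings can be encoded as real scores. The rule outputs $\hat\pi_t$, computed like $\pi^{(t)}$ but with $y_t$ replaced by zero.

**Stability.** The replacement changes $D^i_P$ with probability at most $B/(|P|w_l)$. Summing over positions, labels and levels gives
$$\sum_t\mathbb P[\hat\pi_t\ne\pi^{(t)}]\le KB(\Lambda+1)2^\Lambda\le C\sqrt{RN}\log N.$$
So it suffices to prove the bound for $\pi^{(t)}$.

**Accuracy.** Fix $j\in J$. We use two facts about an interval $P$ at level $l$.

1. The gain of $\pi_P$ on $\bar y_P$ is within $jw_l$ of the maximum. Indeed, $D_P^a\ge D_P^b$ implies $\bar y_P^a>\bar y_P^b-w_l$.
2. The gain of $\pi_P$ on $\bar y_P$ is at least that of the parent's ranking. Indeed, if $a$ enters the top $j$ and $b$ leaves it, then $D_P^a>D_P^b$, so $\bar y_P^a>\bar y_P^b$.

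Gain is linear in $y$. Applying the second fact to all descendants of $P$ therefore gives
$$\sum_{t\in P}\mathrm{gain}_j(\pi^{(t)},y_t)\ge|P|\,\mathrm{gain}_j(\pi_P,\bar y_P).$$
Call $P$ *pure* if it lies within one run. By the first fact, the total excess loss at cutoff $j$ on a pure interval is at most $jw_l|P|$.

Each level has fewer than $R$ impure intervals. So the maximal pure intervals at level $l$ cover at most $4RN/2^l$ positions, and they contribute at most $4jRN2^{-\Lambda}$. The impure intervals at level $\Lambda$ contribute at most $2jBRN2^{-\Lambda}$. Together these intervals partition $[N]$. Summing over levels and cutoffs finishes the proof. ∎

For the lower bound, we close the cycle of Lemma 4.3 by small steps that are masked by label noise. The details are in Appendix A.

**Lemma 5.3.** *Under the assumptions of Lemma 4.3, each learner covered there has worst-case excess risk, for the loss $\ell_J$, at least*
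$$c\,k^{-5/2}\min\big\{1/r,\ \sqrt{|Z|/(rn)}\big\}.$$

*Proof (of Theorem 5.1).* For the upper bound, fix $M\le n$. Shuffle the training and test instances to obtain $x_1,\dots,x_N$, where $N=n+1$. Call the first $M$ of them *centers*, and put $c(t)=t$ for $t\le M$.

For $t>M$, shuffle $x_t$ with the centers and put these $M+1$ points in a low-crossing order. Let $c(t)$ be the index of the predecessor of $x_t$, or of its successor if $x_t$ comes first. By exchangeability, every fixed $h\in\mathcal H$ satisfies
$$\mathbb P\big[\bar h(x_t)\ne\bar h(x_{c(t)})\big]\le\frac{\kappa(M+1)}{M+1}\le\frac{2\kappa(M)}M.$$

Now put the centers in a low-crossing order, and list all $N$ instances in the order of their centers. Along this list, the patterns of $\sigma_t=h(x_{c(t)})$ form at most $\kappa(M)$ runs. Predict with the rule of Lemma 5.2, using $R=\kappa(M)$. Given the labeled list, the test position is uniform. So this pointwise learner has excess risk at most
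$$C\Big(\frac{\kappa(M)}M+\sqrt{\frac{\kappa(M)}n}\,\log n\Big)\le C\Big(\frac{\kappa(M)}M+\frac Mn\Big)\log n.$$

For the lower bound, fix $M\le n$ and choose $S$ and $r_0$ with $|S|\le M$ and $|S|/r_0=\lambda(M)$. Lemmas 4.4 and 5.3 give
$$\mathfrak R^{\rm ag}_n\ge\frac1{\Delta_n}\min\Big\{\frac{\lambda(M)}M,\ \sqrt{\frac{\lambda(M)}n}\Big\},\tag{5}$$
and likewise for independent learners when $K\ge3$. By Lemma 3.1, (5) also holds with $\kappa$ in place of $\lambda$.

Take the largest $M\le n$ with $\kappa(M)/M\ge M/n$. Both terms of the minimum are then at least $M/n$. If $M<n$, maximality gives $\mu(n)\le2(M+1)/n$. If $M=n$, then $\mu(n)\le2$. In both cases $\mu(n)\le4M/n$, as required. ∎

The two theorems determine the optimal exponents.

**Corollary 5.4.** *If $\mathcal H$ is symmetric and has dual VC density $s\in[1,\infty)$, then for the losses of Theorems 4.1 and 5.1 respectively,*
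$$\limsup_{n\to\infty}\frac{\log\mathfrak R_n^{\rm re}}{\log n}=-\frac1s,\qquad\limsup_{n\to\infty}\frac{\log\mathfrak R_n^{\rm ag}}{\log n}=-\frac1{s+1}.$$

*Proof.* If $\Pi^*(r)=O(r^{s'})$ with $s'\ge1$, then
$$\lambda(M)\le\max_r\frac{\Pi^*(r)^{1/s'}M^{1-1/s'}}r=O(M^{1-1/s'}).$$
Lemma 3.1 and the two upper bounds give rates $\tilde O(n^{-1/s'})$ and $\tilde O(n^{-1/(s'+1)})$. This applies to every $s'>s$.

Conversely, let $r\to\infty$ along a sequence on which $M:=\Pi^*(r)=r^{s+o(1)}$. Then $\lambda(M)\ge M/r$. Apply (4) with $n=M$, and (5) with $n=Mr$. ∎

Consider next the linear rankers $x\mapsto\mathrm{argsort}(Wx)$ with $W\in\mathbb R^{K\times d}$. Their threshold classes have VC dimension $\tilde O(Kd)$ (Raman et al., 2023). Hence empirical risk minimization attains the rates $\tilde O(1/n)$ and $\tilde O(1/\sqrt n)$ in every fixed dimension.

**Corollary 5.5.** *For linear rankers in fixed dimension $d\ge2$, and the losses of Theorems 4.1 and 5.1 respectively,*
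$$\mathfrak R_n^{\rm re}=\tilde\Theta\big(n^{-1/(d-1)}\big),\qquad\mathfrak R_n^{\rm ag}=\tilde\Theta\big(n^{-1/d}\big).$$
*The factor hidden in the lower bounds is $c\log^{-5/2}n$, with $c$ independent of $d$.*

*Proof.* Any $r$ rankers are constant on the faces of an arrangement of at most $rK^2$ hyperplanes through the origin. So $\Pi^*(r)=O(r^{d-1})$, and the upper bounds follow as in Corollary 5.4.

For the lower bounds, halve $[0,1]^{d-1}$ for $k$ rounds, cycling through the coordinates. Let $Z$ consist of the centers of the resulting $2^k$ boxes, each with a final coordinate $1$ appended. Round $t$ uses at most $2^{\lceil t/(d-1)\rceil}$ half-spaces.

On $Z$, each half-space $\{x_v>\tau\}$ or $\{x_v<\tau\}$ in this construction is a level set. To see this, give label $i\notin\{p,p+1\}$ the score $-3i$, label $p+1$ the score $-3p-\frac32$, and label $p$ the score $-3p-\frac32+x_v-\tau$. Distinct constant scores show that $Z$ itself lies in a level set. No ties occur on $Z$, so the tie-breaking convention is immaterial.

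We obtain a cell tree of depth $k$ and width at most $2^{1+k/(d-1)}$. Apply Lemma 4.3 with $k=\lfloor\log_2n\rfloor$, and Lemma 5.3 with $k=\lfloor\frac{d-1}d\log_2n\rfloor$. ∎

Theorem 5.1 cannot extend to every loss in $\mathcal L(\ell_J)$, as a Condorcet cycle shows. Take $K=B=2$, a single instance, both constant rankers, and the pairwise rank loss. Let $y^a$ be uniform and $y^b=y^a+1\bmod3$. Ranking $a$ first then costs an extra $1/3$. For a uniform column $Y$ and a learner with worst-case excess risk $\epsilon$, each link of $Y\to Y+1\to Y+2\to Y$ fails with probability at most $6\epsilon$. Since $\to$ has no cycles, $\mathfrak R_n^{\rm ag}\ge1/18$ for all $n$.

## 6 Discussion

For the sum and precision losses, every learnable ranking class can be learned one label at a time, but the optimal exponent is set by its dual VC density. For linear rankers with $d\ge3$, parametric rates require one label's score to depend on the feedback of other labels. A shared representation learned from the instances alone does not help, since Definition 1 already allows it.

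Our lower bounds assume symmetry, and we make no claim of computational efficiency. We leave open whether $\Delta_n$ can be made polylogarithmic for all classes, and which parameter governs pointwise regret in the online setting.

## A Proof of Lemma 5.3

Let $\epsilon$ be the learner's worst-case excess risk. We use the construction of Lemma 4.3 with $\alpha=1$ and $\theta=\delta/2$, so that (3) holds. Put $m=n/|Z|$. Given the training instances, let $P_f$ be the law of a column with independent Bernoulli entries whose means are the clipped values $f(x_u)$.

**One noisy move.** Fix $f:Z\to\mathbb R$ and $0<\gamma\le1/4$. If $Y\sim P_f$ and $Y'\sim P_{f+\gamma}$ are conditionally independent, then
$$\mathbb P\big[f(z)\in[1/4,3/4],\ Y\not\to Y'\big]\le K^2\epsilon/\gamma.\tag{6}$$

To prove this, fix distinct labels $a,b$. By symmetry, some $h\in\mathcal H$ has a constant pattern on $Z$ whose top $p$ contains $b$ but not $a$. If $J=[p]$, choose $h$ so that $b$ has rank $p$. Give $a$ and $b$ independent Bernoulli relevance with the clipped means $f$ and $f+\gamma$. Give the other top-$p$ labels relevance $1$, and all remaining labels relevance $0$.

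Then $h$ is Bayes optimal at every cutoff in $J$. When $f(z)\in[1/4,3/4]$, ranking $a$ ahead of $b$ loses at least $\gamma$ in expected gain at cutoff $p$. A union bound over $(a,b)$ gives (6).

**Removing the bump.** Let $L=\lceil\delta\sqrt m\rceil+1\ge2$ and $\gamma=\delta/(2L)$, so that $\gamma\sqrt m\le1/2$. Define
$$\phi_v=f_\xi+\delta/2+v\gamma+(\delta-2v\gamma)\mathbf 1_{\{z\}},\qquad0\le v\le L.$$
Then $\phi_0=g_k$ and $\phi_L=g_0$. Moreover, $\phi_{v-1}+\gamma$ equals $\phi_v$ away from $z$ and exceeds it by $2\gamma$ at $z$. On $\mathcal T$, the values of all these functions at $z$ lie in $[1/4,3/4]$.

Let $n_z$ be the number of training instances equal to $z$. By Markov's inequality, $n_z\le10m$ with probability at least $0.9$. Call a column *$v$-balanced* if its sum over these instances is within $5\sqrt m$ of its mean under $P_{\phi_v}$. When $n_z\le10m$, Chebyshev's inequality shows that $P_{\phi_v}$ gives probability at least $0.9$ to $v$-balanced columns.

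Put $Y_0=Y(g_k)$ and $Y_L=Y(g_0)$. When $n_z\le10m$, draw $Y_1,\dots,Y_{L-1}$ with fresh randomness, where $Y_v$ has law $P_{\phi_v}$ conditioned on being $v$-balanced. Let $\mathcal E$ be the event that $\mathcal T$ holds, $n_z\le10m$, $Y_0$ is $0$-balanced, and $Y_L$ is $L$-balanced. By (3),
$$\mathbb P[\mathcal E\text{ and }g_0\Rightarrow g_k]\ge0.6-C\epsilon rk^2/\delta.\tag{7}$$
On this event some link $Y_{v-1}\to Y_v$ fails, since otherwise there would be a cycle.

**Bounding one link.** Condition on $\xi$, $z$, the training instances and the seed, with $\mathcal T$ holding and $n_z\le10m$. Since $L\ge2$, the columns $Y_{v-1}$ and $Y_v$ are conditionally independent.

Let $\beta=\phi_v(z)+2\gamma$. Consider a $v$-balanced column $Y'$ with $b'$ ones among the instances equal to $z$. Using $\ln(1+x)\le x$, we get
$$\ln\frac{P_{\phi_v}(Y')}{P_{\phi_{v-1}+\gamma}(Y')}\le\frac{2\gamma(n_z\beta-b')}{\beta(1-\beta)}\le\frac{16}3\cdot2\gamma\big(5\sqrt m+20\gamma m\big)\le80.$$
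So the conditional probability that $\mathcal E$ holds and link $v$ fails is at most $(10/9)^2e^{80}$ times the probability of $Y\not\to Y'$ under $P_{\phi_{v-1}}\otimes P_{\phi_{v-1}+\gamma}$.

The bump in $\phi_{v-1}$ amounts to adding a number in $[0,1]$ to $\xi_{k,\{z\}}$. As in Lemma 4.3, we may remove it at the cost of a factor $e$, retaining the condition that the function's value at $z$ lies in $[1/4,3/4]$. The remaining function is independent of $z$, so (6) applies. Hence
$$\mathbb P[\mathcal E\text{ and link }v\text{ fails}]\le C\epsilon/\gamma.$$

We have $L/\gamma\le4\delta m+16/\delta$. Summing over the links and using (7) gives
$$0.6\le C\epsilon\,\big(rk^2/\delta+\delta m\big).$$
Taking $\delta=\min\{\delta_0,\sqrt{r/m}\}$ yields $\epsilon\ge ck^{-5/2}/\max\{r,\sqrt{rm}\}$, which is the claim. ∎

## B Technical Lemmas

*Proof (of Lemma 3.1).* Fix $M$ instances, and write $\lambda=\lambda(M)$. Take any distribution over $\mathcal H$ and any $m\ge2$ of the instances. Let $\rho$ be the least probability with which a random hypothesis separates a pair of them. If $\rho>0$, then $\lceil2\ln m/\rho\rceil\le4\ln n/\rho$ random hypotheses separate all $m$ points with positive probability. By the definition of $\lambda$, it follows that $\rho\le4\lambda\ln n/m$.

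Give weight $1$ to each of the $W$ distinct restrictions of the maps $\bar h$ to the $M$ instances. While $m\ge2$ points remain, join by an edge two of them that are separated by at most a fraction $4\lambda\ln n/m$ of the weight. Double the weights of the restrictions that separate them, and delete one endpoint.

This builds a spanning tree, and the final total weight is at most $W\exp(4\lambda\ln^2n)$. So each hypothesis separates at most $\log_2W+6\lambda\ln^2n$ edges. In a depth-first order of the tree, it separates at most twice as many consecutive pairs.

Finally, let $v$ be the largest number of the instances shattered by some $\mathcal H_i^j$ with $j\in J$. A shattered set is separated by at most $\lceil\log_2n\rceil$ hypotheses, so $v\le\lambda\lceil\log_2n\rceil$. Sauer's lemma gives $W\le(M+1)^{K^2v}$, and hence $\log W\le C\lambda\log^2n$. ∎

*Proof (of Lemma 4.4).* Pass to a subset $S'\subset S$ of size at least $|S|/K!$ that lies in a single level set $H_0$. Put
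$$A=16(\log_2n+2),\qquad\Gamma=\exp\big(\sqrt{\ln n\ln A}\big)\ge2,\qquad\zeta=\ln A/\ln\Gamma.$$
Then $\Gamma^\zeta=A$ and $n^\zeta=\Gamma$. Starting from $S'$, we recursively split each cell $Q$ with $|Q|\ge2$, using level sets of the $r_0$ given hypotheses.

**Case 1.** For some hypothesis, every level set contains at most $(1-1/\Gamma)|Q|$ points of $Q$. We split $Q$ by these level sets.

**Case 2.** Every hypothesis has a level set containing more than $(1-1/\Gamma)|Q|$ points of $Q$. Call its other level sets *small*. Each small set contains fewer than $|Q|/\Gamma$ points of $Q$. Since the hypotheses separate $Q$, at most one point of $Q$ lies in no small set.

We now use isolation in the style of Valiant and Vazirani (1986). Draw $u$ uniformly from $\{1,\dots,\lceil\log_2r_0\rceil+1\}$, and keep each small set independently with probability $2^{-u}$. Consider a point lying in $D$ small sets, where $1\le D\le r_0$. If $u=\lceil\log_2D\rceil+1$, the point lies in exactly one kept set with probability at least $D2^{-u}(1-D2^{-u})\ge1/8$.

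So for some choice of kept sets, at least $|Q|/A$ points of $Q$ lie in exactly one of them. Discard the other points of $Q$, and split the rest by the kept sets.

**Size and depth.** In both cases the nonempty children $Q_i$ satisfy $\sum_i|Q_i|^{1-\zeta}\ge|Q|^{1-\zeta}$. In Case 1 this follows from $|Q_i|\le|Q|$ and $\sum_i|Q_i|=|Q|$. In Case 2 the sum is at least $(|Q|/\Gamma)^{-\zeta}|Q|/A=|Q|^{1-\zeta}$. By induction, the set $Z$ of surviving points satisfies
$$|Z|\ge|S'|^{1-\zeta}\ge|S|/(K!\,\Gamma).$$

Each child has at most $(1-1/\Gamma)|Q|$ points, so the recursion ends within $\lceil\Gamma\ln n\rceil$ levels. After restriction to $Z$, each child is exactly the intersection of its parent with a level set. Extend the shorter branches by intersecting with $H_0$. The result is a cell tree of depth $\lceil\Gamma\ln n\rceil\le\Delta_n$ and width at most $K!\,r_0+1$. ∎
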